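\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\e}{\mathbf e}

\title{Local Superlinear Convergence of Hybrid Newton--BFGS High-index Saddle Dynamics without the Projected-step Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a local $Q$-superlinear convergence theorem for hybrid Newton--BFGS high-index saddle dynamics that makes no hypothesis on the generated steps. The known theorem, due to Yin, Zhang and Zhang, assumes that a fixed fraction of every step lies in the stable subspace. We show that this hypothesis cannot simply be deleted: their iteration can leave a nondegenerate saddle from arbitrarily close starting points, even with the exact initial matrix. It becomes unnecessary once the curvature test is normalized by the full step instead of the projected step. Our theorem also allows any positive definite initial matrix, a single LOBPCG step per iteration, a Dini continuous Hessian, and degenerate saddles on Morse--Bott manifolds, and it bounds the relative error after $n$ steps by $(C/n)^{n/2}$. With the original test, the same conclusions hold under the projected-step condition. For exact eigenpairs we weaken that condition to a power law and determine the optimal range of exponents.
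\end{abstract}

\section{Introduction}

Saddle points of an energy determine the barriers and pathways between its metastable states. They can be located from a single initial guess by the dimer method~\cite{dimer}, gentlest ascent dynamics~\cite{gad} and, for any prescribed index, high-index saddle dynamics (HiSD)~\cite{hisd}. HiSD ascends along a tracked unstable subspace of the Hessian and descends along its orthogonal complement.

Discrete HiSD converges linearly near nondegenerate saddles~\cite{luo2022} and near Morse--Bott saddle manifolds~\cite{degenerate}. Du and Shi~\cite{dushi1} showed that one eigenvector update per iteration suffices for the linear rate in the nondegenerate case, and curvature scaling improves the linear factor~\cite{scs}. Quadratic convergence to nondegenerate saddles has been proved for a cubic-regularized method~\cite{dushi2} and a trust-region method~\cite{trhisd}. Both solve subproblems involving the Hessian on the stable subspace. The method of~\cite{dushi2} remains superlinear if its eigenspace and subproblem errors are assumed to tend to zero.

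Yin, Zhang and Zhang~\cite{YZZ} avoid such subproblems. Their hybrid method takes a Newton step on the unstable subspace and a BFGS step, built from projected secant pairs, on the stable subspace. Their main result~\cite[Theorem~4.4]{YZZ}, the closest predecessor of ours, gives local $Q$-superlinear convergence with unit steps. It requires a nondegenerate saddle, a Lipschitz Hessian, exact eigenpairs, and an initial matrix whose stable block is close to the inverse Hessian. It also requires the \emph{projected-step condition}
\begin{equation}\label{eq:psc}
\|\sigma_n\|\ge\chi\|s_n\|\quad\text{for all }n,
\end{equation}
where $s_n$ is the $n$th step, $\sigma_n$ is its projection onto the new stable subspace, and $\chi>0$ is fixed in advance. This condition concerns the whole trajectory and cannot be checked beforehand. The other hypotheses exclude the general scalar initial matrices, single-step eigensolver and degenerate saddles that appear in the algorithm and experiments of~\cite{YZZ}.

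Our contributions are the following.
\begin{enumerate}
\item We replace the curvature test $\sigma_n^\top\eta_n>\tau\|\sigma_n\|^2$ of~\cite{YZZ}, in which $\eta_n$ is the projected gradient difference, by $\sigma_n^\top\eta_n>\tau\|s_n\|^2$. This adds no parameter. We then prove local $Q$-superlinear convergence without~\eqref{eq:psc} (Theorem~\ref{thm:main}). The initial matrix need not be accurate, one LOBPCG step per iteration is enough, the Hessian need only be Dini continuous, and the saddle may lie on a Morse--Bott manifold. The error ratios are square-summable, which gives the rate $(C/n)^{n/2}$.
\item For the unchanged method, we obtain the same conclusions in the same generality under~\eqref{eq:psc}. With exact eigenpairs and an $\alpha$-H\"older Hessian, we weaken~\eqref{eq:psc} to $\|\sigma_n\|\ge\chi\|s_n\|^{1+\nu}$ for any $\nu<\alpha$. The result is false for $\nu=\alpha$ (Proposition~\ref{prop:sharp}).
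\item We show that the unchanged method is not locally convergent in general. For a cubic polynomial, its second iterate is unbounded on every neighborhood of the saddle (Proposition~\ref{prop:cubic}). For a $C^\infty$ energy, the initial points that are sent to a distant minimizer have upper density one at the saddle (Proposition~\ref{prop:density}).
\end{enumerate}

Several ingredients come from quasi-Newton theory. Skipping a projected update when too much of the step lies outside the subspace goes back to Nocedal and Overton~\cite{NO} in constrained optimization; see also~\cite{gilbert}. Their criterion varies with the iteration number and gives two-step superlinear convergence. We use bounded deterioration and the Dennis--Mor\'e argument~\cite{BDM,DM}, which were extended to partitioned updates with singular element Hessians in~\cite{GT}. Rates of the form $(C/n)^{n/2}$, and their derivation by the arithmetic--geometric mean inequality, are known for convex minimization~\cite{RN,JM}, including from arbitrary initial matrices when a line search is used~\cite{JJM}.

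The main difficulty here is that a skipped step can have a stable component of fixed relative size, on which the Dennis--Mor\'e argument gives no information. We use the symmetry of the BFGS matrix to bound the error of such a step in terms of the \emph{next} update. We also compare each finite piece of the trajectory with the Hessian at a single critical point, so that no estimates on moving subspaces are needed.

Sections~\ref{sec:prelim} and~\ref{sec:method} fix the notation and describe the iteration. Section~\ref{sec:conv} contains the convergence theorem, Section~\ref{sec:examples} the counterexamples, and Section~\ref{sec:concl} some open questions. The technical lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{High-index saddle dynamics}

Let $E$ be a $C^2$ function on an open subset of $\R^d$, and put $H=\nabla^2E$. The index of a critical point is the number of negative eigenvalues of $H$ there. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B_R(x)$ for an open ball.

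At an iterate $x^{(n)}$, set $g_n=\nabla E(x^{(n)})$ and $H_n=H(x^{(n)})$. An eigensolver such as LOBPCG~\cite{knyazev} supplies approximations $(\lambda_i^{(n)},v_i^{(n)})$, $1\le i\le k$, to the $k$ lowest eigenpairs of $H_n$, with orthonormal vectors. They define the projectors
\[
P_n^-=\sum_{i=1}^kv_i^{(n)}(v_i^{(n)})^\top,\qquad P_n^+=I-P_n^-.
\]
Standard HiSD moves in the direction $P_n^-g_n-P_n^+g_n$.

\subsection{The BFGS update}

For a symmetric matrix $G$ and vectors with $\sigma^\top\eta>0$, the inverse-BFGS update is
\begin{equation}\label{eq:bfgs}
\mathcal U(G,\sigma,\eta)=\Bigl(I-\frac{\sigma\eta^\top}{\sigma^\top\eta}\Bigr)G\Bigl(I-\frac{\eta\sigma^\top}{\sigma^\top\eta}\Bigr)+\frac{\sigma\sigma^\top}{\sigma^\top\eta}.
\end{equation}
It preserves positive definiteness and satisfies $\mathcal U(G,\sigma,\eta)\eta=\sigma$~\cite{NW}. It is unchanged when $\sigma$ and $\eta$ are multiplied by a common nonzero factor.

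\section{Hybrid Newton--BFGS HiSD method}\label{sec:method}

\subsection{The hybrid step}

Given a safeguard $\varepsilon_{\rm eig}>0$, let
\[
\alpha_i^{(n)}=\max\{|\lambda_i^{(n)}|,\varepsilon_{\rm eig}\},\qquad
N_n^-=\sum_{i=1}^k(\alpha_i^{(n)})^{-1}v_i^{(n)}(v_i^{(n)})^\top.
\]
The full-memory method of~\cite{YZZ} with unit step sizes starts from $x^{(0)}$ and a symmetric matrix $G_0\succ0$, and sets
\begin{equation}\label{eq:step}
x^{(n+1)}=x^{(n)}+s_n,\qquad s_n=N_n^-g_n-P_n^+G_nP_n^+g_n.
\end{equation}
After updating the eigenpairs, it forms the pair
\[
\sigma_n=P_{n+1}^+s_n,\qquad \eta_n=P_{n+1}^+(g_{n+1}-g_n).
\]
If the pair is \emph{accepted}, then $G_{n+1}=\mathcal U(G_n,\sigma_n,\eta_n)$. If it is \emph{rejected}, then $G_{n+1}=G_n$. The iteration terminates after this update if $g_{n+1}=0$.

\subsection{Two curvature tests}

Fix $\tau>0$. The algorithm of~\cite{YZZ} accepts a pair exactly when it passes the \emph{projected test}
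\begin{equation}\label{eq:testP}
\sigma_n^\top\eta_n>\tau\|\sigma_n\|^2.
\end{equation}
The Taylor remainder in $\eta_n$ is governed by $s_n$ rather than $\sigma_n$. When $\sigma_n$ is very short, this remainder can dominate $\eta_n$ although~\eqref{eq:testP} holds, and $G_{n+1}$ can then be arbitrarily large. We propose to accept a pair exactly when it passes the \emph{full-step test}
\begin{equation}\label{eq:testF}
\sigma_n^\top\eta_n>\tau\|s_n\|^2.
\end{equation}
The rest of the method is left as it is.

\section{Local Superlinear Convergence}\label{sec:conv}

\subsection{Setting and assumptions}

Let $x^*$ be a critical point at which $H_*=H(x^*)$ has exactly $k\ge1$ negative eigenvalues and at least one positive eigenvalue. Zero eigenvalues are allowed. For a radius $R\in(0,1]$, let $\M$ be the set of critical points in $B_R(x^*)$, and let
\[
\omega(t)=\sup\{\|H(x)-H(y)\|:\ x,y\in B_R(x^*),\ \|x-y\|\le t\}.
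\]

\begin{assumption}[Regularity and error bound]\label{ass:reg}
We have $E\in C^2(B_R(x^*))$, and there are constants $0<\mu\le L$ such that:
\begin{enumerate}
\item[(i)] $\|H(x)\|\le L$ on $B_R(x^*)$, and $\int_0^1\omega(t)t^{-1}\,dt<\infty$;
\item[(ii)] $\|\nabla E(x)\|\ge\mu\dist(x,\M)$ on $B_R(x^*)$.
\end{enumerate}
\end{assumption}

For small $R$ and suitable $\mu$, part (ii) holds at every nondegenerate saddle. It also holds in the Morse--Bott case, where $\M$ is a submanifold with tangent spaces $\ker H(z)$. Indeed, if $z\in\M$ is nearest to $x$, then $x-z\perp\ker H(z)$ and $\nabla E(x)=H(z)(x-z)+o(\|x-z\|)$.

\begin{assumption}[Eigensolver]\label{ass:eig}
There is $c_{\rm e}>0$ such that, as long as the iterates lie in $B_R(x^*)$,
\begin{align}
(v_i^{(n)})^\top H_nv_j^{(n)}&=\lambda_i^{(n)}\delta_{ij},\label{eq:ritz}\\
\tr(P_{n+1}^-H_{n+1})&\le\tr(P_n^-H_{n+1})-c_{\rm e}\|P_n^+H_{n+1}P_n^-\|_F^2.\label{eq:decrease}
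\end{align}
\end{assumption}

Identity~\eqref{eq:ritz} says that the solver returns Ritz pairs. Lemma~\ref{lem:eig}(i) shows that~\eqref{eq:decrease} is automatic for an exact solver and for a single LOBPCG step.

We assume $0<\varepsilon_{\rm eig}\le\mu$ throughout, and treat two cases together.
\begin{enumerate}
\item[(F)] The full-step test~\eqref{eq:testF} is used. Nothing is assumed about the steps, and we put $\nu=0$.
\item[(P)] The projected test~\eqref{eq:testP} is used, and every accepted pair satisfies
\begin{equation}\label{eq:weak}
\|\sigma_n\|\ge\chi\|s_n\|^{1+\nu}.
\end{equation}
Here $\chi>0$ and $\nu\in[0,1)$ are fixed, and $\int_0^1\omega(t)t^{-1-\nu}\,dt<\infty$. If $\nu>0$, the eigenpairs are exact.
\end{enumerate}
In case (F), an accepted pair satisfies $\tau\|s_n\|^2<L\|\sigma_n\|\|s_n\|$ when both iterates lie in $B_R(x^*)$. So~\eqref{eq:weak} holds for it with $\chi=\tau/L$. In both cases, a rejected pair satisfies
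\begin{equation}\label{eq:rejected}
\sigma_n^\top\eta_n\le\tau\|s_n\|^2.
\end{equation}

Set $\Omega(r)=\int_0^r\omega(t)t^{-1-\nu}\,dt$. Since balls are convex, $\omega$ is subadditive. Hence, for $r>0$ and $a\ge1$,
\begin{equation}\label{eq:omega}
\omega(ar)\le2a\,\omega(r),\qquad \Omega(ar)\le2a\,\Omega(r),\qquad
\frac{\omega(r)}{r^{\nu}}\le4\int_{r/2}^r\frac{\omega(t)}{t^{1+\nu}}\,dt.
\end{equation}

\subsection{Error measures at a critical point}

For $z\in\M$, let $\Pi_z^-,\Pi_z^0,\Pi_z^+$ be the spectral projectors of $H(z)$ for its negative, zero and positive eigenvalues, and let $S_z=(H(z)\Pi_z^+)^{1/2}$. The tracked projector $P_n^+$ approximates $\Pi_z^0+\Pi_z^+$. An operator supported on $\Ran\Pi_z^+$ is inverted on that subspace and extended by zero. For $G\succ0$, omitting the subscript $z$, define
\begin{equation}\label{eq:blocks}
\begin{gathered}
K=\Pi^+G\Pi^+,\qquad D=SKS-\Pi^+,\qquad W=\Pi^0G\Pi^+K^{-1},\\
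Z=\Pi^0G\Pi^0-WKW^\top,\qquad Y=\Pi^-G\Pi^-.
\end{gathered}
\end{equation}
We write $D_z(G)$ and $W_z(G)$ when the arguments matter. The matrix $D$ is the weighted error used in~\cite{YZZ}, evaluated at a critical point instead of the current iterate. The matrix $W$ describes the drift of a step along the critical set.

The three initial errors are
\[
\rho_0=\|x^{(0)}-x^*\|,\qquad
\theta_0=\|P_0^--\Pi_{x^*}^-\|,\qquad
\Delta_0^+=\|\Pi_{x^*}^+G_0\Pi_{x^*}^+-S_{x^*}^{-2}\|_F.
\]
Fix arbitrary constants $0<\gamma\le\Gamma$ and $w\ge0$, and suppose that
\begin{equation}\label{eq:init}
\gamma I\preceq G_0\preceq\Gamma I,\qquad \|W_{x^*}(G_0)\|\le w,\qquad 0<\tau<\frac{\mu}{1+w^2}.
\end{equation}
The middle inequality always holds with $w=\Gamma/\gamma$. It holds with $w=0$ if $x^*$ is nondegenerate or $G_0$ is a multiple of $I$, and then every $\tau\in(0,\mu)$ is allowed. We also fix $w_1>w$ with $\tau<\mu/(1+w_1^2)$.

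By the \emph{data} we mean $d,\mu,L,\varepsilon_{\rm eig},c_{\rm e},\gamma,\Gamma,w,w_1,\tau,\chi,\nu$. The letters $c$ and $C$ denote positive constants that depend only on the data and may change from line to line. Radii of neighborhoods may also depend on $R$ and $\omega$.

\subsection{Technical lemmas}

The lemmas are stated in the setting above. The first gives a uniform spectral gap along the critical set; see~\cite{RB} for related facts about minimizers.

\begin{lemma}[Spectral estimates]\label{lem:spec}
There is $R_0\in(0,R/2]$ with $\omega(R_0)<\mu$ such that, for every $z\in\M_0:=\M\cap B_{R_0}(x^*)$:
\begin{enumerate}
\item[(i)] the nonzero eigenvalues of $H(z)$ have modulus in $[\mu,L]$, and $H(z)$ has the same inertia as $H_*$;
\item[(ii)] $\|W_z(G_0)\|\le w_1$, and
\[
\|\Pi_z^--\Pi_{x^*}^-\|\le C\omega(\|z-x^*\|),\qquad
\|D_z(G_0)\|_F\le L\Delta_0^++C\omega(\|z-x^*\|).
\]
\end{enumerate}
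\end{lemma}

\begin{lemma}[Tracking of the unstable subspace]\label{lem:eig}
\leavevmode
\begin{enumerate}
\item[(i)] Let $T\succ0$ have condition number at most $\kappa$, and let $\|H_{n+1}\|\le L$. Suppose that the new eigenpairs are the $k$ lowest Ritz pairs of $H_{n+1}$ on a subspace containing the ranges of $P_n^-$ and $TP_n^+H_{n+1}P_n^-$. Then~\eqref{eq:decrease} holds with $c_{\rm e}=1/(2L\kappa^2)$.
\item[(ii)] There are $\bar h>0$ and $q\in(0,1)$, depending only on the data, with the following property. Let $z\in\M_0$ and $x^{(0)},\dots,x^{(N)}\in B_R(x^*)$. Put $\vartheta_n=\|P_n^--\Pi_z^-\|$ and $h_n=\|H_n-H(z)\|$. If $\vartheta_0,h_0,\dots,h_N\le\bar h$, then
\begin{equation}\label{eq:track}
\vartheta_n\le C\Bigl(q^n\vartheta_0+\sum_{j=1}^nq^{n-j}h_j\Bigr),\qquad 0\le n\le N.
\end{equation}
For exact eigenpairs, $\vartheta_n\le Ch_n$ whenever $h_n\le\bar h$.
\end{enumerate}
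\end{lemma}

Next we describe the update for the quadratic model at $z$. It does not increase $\|D\|_F$, and it conserves the other quantities needed to bound $G$.

\begin{lemma}[Invariants of the model update]\label{lem:model}
Let $z\in\M_0$, $G\succ0$ and $0\ne\xi\in\Ran\Pi^+$. Put $\bar\sigma=\xi+W\xi$ and $\bar G=\mathcal U(G,\bar\sigma,H(z)\bar\sigma)$. Then $\bar G$ has the same blocks $W,Z,Y$ as $G$. With $p=S\xi/\|S\xi\|$ and $Q=\Pi^+-pp^\top$, its other blocks satisfy
\begin{equation}\label{eq:model}
S\bar KS=Q(SKS)Q+pp^\top,\qquad \|\bar D\|_F^2\le\|D\|_F^2-\|Dp\|^2.
\end{equation}
\end{lemma}

The last lemma is the central estimate. It bounds the ratios
\[
r_n=\|g_{n+1}\|/\|g_n\|
\]
at all steps, whether or not their pairs are accepted.

\begin{lemma}[Square-summability of the gradient ratios]\label{lem:key}
There are $\Sigma_0\in(0,1]$, $C_G\ge\Gamma$ and $C_*>0$, depending only on the data, with the following property. Let $z\in\M_0$, $N\ge1$ and $x^{(0)},\dots,x^{(N)}\in B_R(x^*)$. For each $n<N$, suppose that $0<\|g_n\|\le1$ and that $\delta_n$ is an upper bound for
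\begin{equation}\label{eq:delta}
\|P_n^--\Pi_z^-\|,\quad \|P_{n+1}^--\Pi_z^-\|,\quad
\max_{0\le t\le1}\|H(x^{(n)}+ts_n)-H(z)\|,\quad \frac{\|\Pi_z^0g_n\|}{\|g_n\|}.
\end{equation}
If $\Sigma:=\sum_{n<N}\delta_n\|g_n\|^{-\nu}\le\Sigma_0$, then
\begin{equation}\label{eq:key}
\max_{n\le N}\|G_n\|\le C_G,\qquad
\sum_{n<N}r_n^2\le C_*\bigl(\|D_z(G_0)\|_F^2+\Sigma\bigr).
\end{equation}
\end{lemma}

\subsection{Main convergence theorem}

\begin{theorem}[Local $Q$-superlinear convergence with a rate]\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:eig} hold, let $0<\varepsilon_{\rm eig}\le\mu$, and consider the iteration~\eqref{eq:step} in case \textup{(F)} or case \textup{(P)}. There are $\varepsilon>0$ and $C>0$ such that the following holds whenever~\eqref{eq:init} is satisfied and $\rho_0,\theta_0\le\varepsilon$.

The iteration is well defined, with $\|G_n\|\le C$ and $\|x^{(n)}-x^*\|\le C\rho_0$. It terminates at, or converges to, an index-$k$ saddle point $x^\infty$, and $x^\infty=x^*$ if $x^*$ is nondegenerate. With $\Theta=(\Delta_0^+)^2+\theta_0+\Omega(\rho_0)$, we have
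\begin{equation}\label{eq:main}
\sum_n\frac{\|x^{(n+1)}-x^\infty\|^2}{\|x^{(n)}-x^\infty\|^2}\le C\Theta,
\end{equation}
where the sum is over all steps taken. In particular, a nonterminating sequence converges $Q$-superlinearly, and every iterate with $n\ge1$ satisfies
\begin{equation}\label{eq:rate}
\|x^{(n)}-x^\infty\|\le\Bigl(\frac{C\Theta}{n}\Bigr)^{n/2}\|x^{(0)}-x^\infty\|.
\end{equation}
\end{theorem}

\begin{proof}
For every $z\in\M_0$ we have $\|D_z(G_0)\|_F^2\le d\max\{1,L\Gamma\}^2$. Set
\[
\Lambda=C_*\bigl(d\max\{1,L\Gamma\}^2+1\bigr).
\]
We prove by induction on $N$, up to termination, that
\begin{equation}\label{eq:ind}
x^{(0)},\dots,x^{(N)}\in B_{R_0}(x^*),\qquad \max_{n\le N}\|G_n\|\le C_G,\qquad \sum_{n<N}r_n^2\le\Lambda.
\end{equation}
The constants below may involve $\Lambda$, but they do not depend on $N$ or $\varepsilon$. The finitely many restrictions that we place on $\varepsilon$ are therefore independent of $N$. The case $N=0$ holds for $\varepsilon<R_0$. Assume~\eqref{eq:ind} for $N-1$, and assume $g_{N-1}\ne0$.

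\emph{Step 1: decay of the gradients.}
Let $m\ge1$ and $n+m\le N-1$. The arithmetic--geometric mean inequality and the bound $t\le e^t$ give
\[
\frac{\|g_{n+m}\|}{\|g_n\|}\le\Bigl(\frac\Lambda m\Bigr)^{m/2}
=2^{-m}\Bigl(\frac{4\Lambda}m\Bigr)^{m/2}\le e^{2\Lambda}2^{-m}.
\]
By~\eqref{eq:step}, $\|s_n\|\le\max\{C_G,\varepsilon_{\rm eig}^{-1}\}\|g_n\|$ for $n<N$. Since $\|g_0\|\le L\rho_0$, summation gives $\|x^{(n)}-x^*\|\le C\rho_0<R_0$ for $n\le N$ when $\varepsilon$ is small. It follows that $\|g_N\|\le\|g_{N-1}\|+L\|s_{N-1}\|\le C\|g_{N-1}\|$. Thus there is a constant $C_1$ with
\begin{equation}\label{eq:decay}
\|g_j\|\le C_12^{-(j-n)}\|g_n\|,\qquad 0\le n\le j\le N.
\end{equation}
In particular, $\|g_n\|\le C\rho_0\le1$ for small $\varepsilon$.

If the intervals $[\|g_n\|/2,\|g_n\|]$ and $[\|g_j\|/2,\|g_j\|]$ meet for some $n<j<N$, then $2^{j-n}\le2C_1$ by~\eqref{eq:decay}. So each point lies in at most $C$ of these intervals, and~\eqref{eq:omega} yields
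\begin{equation}\label{eq:dini}
\sum_{n<N}\omega(\|g_n\|)\|g_n\|^{-\nu}\le C\Omega(C\rho_0)\le C\Omega(\rho_0).
\end{equation}

\emph{Step 2: the reference point.}
Let $z\in\M$ be nearest to $x^{(N)}$. Such a point exists because $\|x^{(N)}-x^*\|<R/2$. By the error bound and~\eqref{eq:decay},
\begin{equation}\label{eq:ref}
\|x^{(n)}-z\|\le\sum_{j=n}^{N-1}\|s_j\|+\frac{\|g_N\|}{\mu}\le C\|g_n\|,\qquad n\le N.
\end{equation}
Hence $\|z-x^*\|\le C\rho_0$, and $z\in\M_0$ for small $\varepsilon$. Lemma~\ref{lem:spec} and~\eqref{eq:omega} give
\begin{equation}\label{eq:initz}
\|P_0^--\Pi_z^-\|\le\theta_0+C\Omega(\rho_0),\qquad
\|D_z(G_0)\|_F\le L\Delta_0^++C\Omega(\rho_0).
\end{equation}

\emph{Step 3: the perturbations.}
For $n<N$, the segment from $x^{(n)}$ to $x^{(n+1)}$ lies within $C\|g_n\|$ of $z$. The third quantity in~\eqref{eq:delta} is therefore at most $C\omega(\|g_n\|)$. The same is true of the fourth, because
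\[
\|\Pi_z^0g_n\|=\bigl\|\Pi_z^0\bigl(g_n-H(z)(x^{(n)}-z)\bigr)\bigr\|
\le\omega(\|x^{(n)}-z\|)\,\|x^{(n)}-z\|.
\]
In the notation of Lemma~\ref{lem:eig}(ii), we have $h_n,h_{n+1}\le C\omega(\|g_n\|)$, and we may take
\[
\delta_n=C\omega(\|g_n\|)+\vartheta_n+\vartheta_{n+1}.
\]
That lemma applies for small $\varepsilon$. If $\nu=0$, summing~\eqref{eq:track} gives
$\sum_{n\le N}\vartheta_n\le C\vartheta_0+C\sum_{n<N}\omega(\|g_n\|)$.
If $\nu>0$, the eigenpairs are exact, so $\delta_n\le C\omega(\|g_n\|)$. In both cases, \eqref{eq:dini} and~\eqref{eq:initz} imply
\[
\Sigma\le C\bigl(\theta_0+\Omega(\rho_0)\bigr).
\]
This is at most $\Sigma_0$ for small $\varepsilon$. Lemma~\ref{lem:key} now gives~\eqref{eq:ind} for $N$, which completes the induction. Together with~\eqref{eq:initz} and $\Omega(\rho_0)\le1$, it also gives
\begin{equation}\label{eq:gradsum}
\sum_{n<N}r_n^2\le C\Theta.
\end{equation}

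\emph{Step 4: the limit.}
Estimates~\eqref{eq:decay} and~\eqref{eq:gradsum} hold for every $N$ up to termination. The steps are thus summable, and the last iterate or the limit is a point $x^\infty\in\M_0$ with
\[
L^{-1}\|g_n\|\le\|x^{(n)}-x^\infty\|\le\sum_{j\ge n}\|s_j\|\le C\|g_n\|.
\]
So~\eqref{eq:gradsum} implies~\eqref{eq:main}, and the arithmetic--geometric mean inequality gives~\eqref{eq:rate}. By Lemma~\ref{lem:spec}, $x^\infty$ is a saddle of index $k$. If $x^*$ is nondegenerate, then
\[
\mu\|x^\infty-x^*\|\le\|H_*(x^\infty-x^*)-\nabla E(x^\infty)\|\le\omega(R_0)\|x^\infty-x^*\|,
\]
which forces $x^\infty=x^*$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Theorem~4.4]{YZZ}. The hypotheses there imply Assumptions~\ref{ass:reg} and~\ref{ass:eig} after $R$ and $\mu$ are reduced. By~\cite[Lemma~4.1]{YZZ}, sufficiently short steps satisfying~\eqref{eq:psc} pass~\eqref{eq:testP} when $\tau<\mu/2$. The sequences considered there thus belong to case (P) with $\nu=0$, and $\theta_0,\Omega(\rho_0)=O(\rho_0)$. Given $r\in(0,1)$, we have $C\Theta\le r^2$ once $\Delta_0^+$ and $\rho_0$ are small. Then~\eqref{eq:main} gives contraction by the factor $r$ at every step. Smallness of $\Delta_0^+$ is needed only for this last property.
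\end{remark}

\section{Counterexamples}\label{sec:examples}

We now show that the projected test does require a condition on the steps, and that the range of exponents in case (P) is optimal. Throughout this section, the iteration uses the test~\eqref{eq:testP} with any $\tau\in(0,1)$, exact eigenpairs, $k=1$ and $\varepsilon_{\rm eig}\le1/2$. The saddle is $x^*=0$, with $H_*=\diag(-1,1,\dots,1)$, so that $G_0=I$ gives $\Delta_0^+=0$. We write $E_0(x)=\frac12x^\top H_*x$ and denote the coordinate vectors by $\e_i$.

\subsection{A cubic polynomial: loss of local stability}

\begin{proposition}\label{prop:cubic}
Let $E(x)=\frac12(-x_1^2+x_2^2+x_3^2)+x_1^2x_2$ and $G_0=I$. For all $\varepsilon,B>0$, there is a nonempty open set of points $x^{(0)}\in B_\varepsilon(0)$ for which $\|x^{(2)}\|>B$.
\end{proposition}

\begin{proof}
The Hessian does not depend on $x_3$ and satisfies $H\e_3=\e_3$. Its block in the $(x_1,x_2)$-plane is
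\[
\begin{pmatrix}-1+2x_2&2x_1\\2x_1&1\end{pmatrix}.
\]
Near $0$, the negative and positive eigenvectors in that plane are $v=(\cos\phi,-\sin\phi,0)$ and $f=(\sin\phi,\cos\phi,0)$, where $\tan2\phi=2x_1/(1-x_2)$.

Take $x^{(0)}=(h,ah^2,-t)$ with $h>0$ small, $a\in[0,2]$ and $t\ne0$. All remainders below are uniform in $a$ and independent of $t$. At $x^{(0)}$ we have $\phi=h+O(h^3)$, $\lambda_1^{(0)}=-1+O(h^2)$ and $g_0=(-h+2ah^3,(a+1)h^2,-t)$. Hence $v^\top g_0=-h+O(h^3)$ and $f^\top g_0=ah^2+O(h^4)$, which gives
\[
s_0=\bigl(-h+O(h^3),\,(1-a)h^2+O(h^4),\,t\bigr),\qquad
x^{(1)}=\bigl(O(h^3),\,h^2+O(h^4),\,0\bigr).
\]
Let $f_1$ be the vector $f$ at $x^{(1)}$, where $\phi=O(h^3)$. Then $f_1^\top s_0=(1-a)h^2+O(h^4)$. By the intermediate value theorem, this vanishes for some $a=1+O(h^2)$ independent of $t$. For this $a$,
\[
\sigma_0=t\e_3,\qquad P_1^+g_1=b_1f_1,\qquad \eta_0=t\e_3+b_2f_1,
\]
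where $b_1=h^2+O(h^4)$ and $b_2=-h^2+O(h^4)$ do not depend on $t$.

Since $\sigma_0^\top\eta_0=\|\sigma_0\|^2$, the pair is accepted, and~\eqref{eq:bfgs} gives $G_1f_1=f_1-(b_2/t)\e_3$. The third coordinate of $x^{(2)}$ is therefore $b_1b_2/t$. Choosing first $h$ and then $t$ small, we obtain $\|x^{(0)}\|<\varepsilon$ and $\|x^{(2)}\|>B$. These inequalities and~\eqref{eq:testP} are strict, so they persist for nearby initial points.
\end{proof}

\subsection{A smooth energy: failure on a set of upper density one}

Local convergence cannot be restored by excluding a small proportion of the initial points.

\begin{proposition}\label{prop:density}
There exist $E\in C^\infty(\R^3)$ and radii $R_j\to0$, $j\ge2$, with the following properties. The origin is a critical point with Hessian $\diag(-1,1,1)$, and $\e_2$ is a nondegenerate local minimizer. If $G_0=I$ and $R_j/j\le\|x^{(0)}\|\le R_j$, then the iteration terminates at $x^{(3)}=\e_2$. It thus fails on at least the fraction $1-j^{-3}$ of $B_{R_j}(0)$.
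\end{proposition}

\begin{proof}
Let $R_2=1/8$. Given $R_j$, we construct a perturbation $\varphi_j$ of $E_0$ as the sum of three terms with disjoint supports. Each is a polynomial times a smooth cutoff. The parameters $h,b,\phi>0$ are chosen in this order, each so small that the derivatives of order at most $j$ of the corresponding term are bounded by $2^{-j}$.

The first term equals $hx_1$ near the shell $R_j/j\le\|x\|\le R_j$ and is supported in $R_j/(2j)<\|x\|<2R_j$. We require $h<R_j/(4j)$. For $x^{(0)}$ in the shell, $g_0=H_*(x^{(0)}-h\e_1)$ and $H_0=H_*$, so $x^{(1)}=h\e_1$.

The second term equals $bx_1$ near $h\e_1$ and is supported in $B_{h/2}(h\e_1)$. We require $b<h/4$. Then $g_1=(b-h)\e_1$, $H_1=H_*$ and $\eta_0=\sigma_0$. Hence $G_1=I$, whether or not the pair is accepted. It follows that $s_1=g_1$ and $x^{(2)}=b\e_1$.

For the third term, put
\[
v=(\cos\phi,\sin\phi,0),\quad f=(-\sin\phi,\cos\phi,0),\quad t=(h-b)\sin\phi,\quad
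a=-\frac{b+(\lambda+2t)\sin\phi}{\cos\phi},
\]
with $\lambda\in[1/2,2]$ still to be chosen. The term is supported in $B_{b/2}(b\e_1)$. Near $b\e_1$ it is the quadratic polynomial that vanishes at $b\e_1$ and makes
\[
g_2=av+2tf+\sqrt{\lambda t}\,\e_3,\qquad H_2=I-2vv^\top.
\]
As $\phi\to0$, these tend to $\nabla E_0(b\e_1)$ and $H_*$ uniformly in $\lambda$, so the term is as small as required.

We have $\sigma_1=P_2^+g_1=tf$ and $\eta_1=tf+\sqrt{\lambda t}\,\e_3$. Thus $\sigma_1^\top\eta_1=\|\sigma_1\|^2$, and the pair is accepted. By~\eqref{eq:bfgs},
\[
G_2\eta_1=tf,\qquad G_2\sigma_1=(t+\lambda)f-\sqrt{\lambda t}\,\e_3.
\]
Since $P_2^+g_2=\eta_1+\sigma_1$, we obtain
\[
x^{(3)}=b\e_1+av-(\lambda+2t)f+\sqrt{\lambda t}\,\e_3.
\]
The first coordinate vanishes by the choice of $a$, and $\|x^{(3)}\|\to\lambda$ uniformly as $\phi\to0$. For small $\phi$ we can therefore choose $\lambda$ so that $\|x^{(3)}\|=1$. Rotations about the $x_1$-axis preserve $E_0$, $G_0$ and the shell. After composing $\varphi_j$ with such a rotation, we have $x^{(3)}=\e_2$.

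Set $R_{j+1}=b/4$ and continue. The functions $\varphi_j$ have disjoint supports in $B_{1/4}(0)\setminus\{0\}$, and their sum converges in every $C^m$ norm. So $E_0+\sum_j\varphi_j$ is smooth and has the same derivatives at $0$ as $E_0$. We obtain $E$ by modifying this function inside $B_{1/4}(\e_2)$ so that it equals $\frac12\|x-\e_2\|^2$ near $\e_2$.
\end{proof}

\subsection{H\"older Hessians: the critical exponent}

If $H$ is $\alpha$-H\"older continuous, case (P) allows every $\nu\in[0,\alpha)$. The endpoint cannot be included, even for a convergent sequence with bounded matrices.

\begin{proposition}\label{prop:sharp}
For each $\alpha\in(0,1]$, there is $E\in C^{2,\alpha}(\R^2)$ with $\nabla E(0)=0$ and $H_*=\diag(-1,1)$ that has the following property. There are initial data with arbitrarily small $\rho_0$ and $\|G_0-I\|$ for which $x^{(n)}\to0$, $\frac13I\preceq G_n\preceq I$ and $\|\sigma_n\|\ge\frac14\|s_n\|^{1+\alpha}$ for all $n$, but $\|x^{(n+1)}\|\ge\frac12\|x^{(n)}\|>0$ infinitely often.
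\end{proposition}

\begin{proof}
Put $p=1+\alpha$. Choose $h_0>0$ with $h_0^\alpha\le1/8$, let $\kappa_0=1$, and define
\[
h_{j+1}=h_j^4,\qquad b_j=\frac{\kappa_jh_j^p}{1+\kappa_j},\qquad \kappa_{j+1}=\frac{b_j}{b_j+h_{j+1}^p}.
\]
By induction, $\kappa_j\in[1/2,1]$ and $b_j\ge h_j^p/3$, and hence $\kappa_j\to1$. Prescribe the following values:
\[
\begin{array}{c|ccc}
n&3j&3j+1&3j+2\\\hline
x^{(n)}&(h_j,0)&(0,\kappa_jh_j^p)&(0,b_j)\\
g_n&(-h_j,-h_j^p)&(0,\kappa_jh_j^p)&(h_{j+1},b_j)\\
m_n&\kappa_j&\kappa_j/(1+\kappa_j)&1
\end{array}
\]
They satisfy $\|x^{(n+1)}\|\le\frac23\|x^{(n)}\|$, so the balls of radius $\ell_n=\|x^{(n)}\|/8$ about the points $x^{(n)}$ are disjoint. Since $p^2\le4$, they also satisfy $\|g_n-H_*x^{(n)}\|\le9\|x^{(n)}\|^p$. Let $\psi$ be smooth, supported in $B_1(0)$ and equal to $1$ near $0$, and set
\[
E(x)=E_0(x)+\sum_n\psi\Bigl(\frac{x-x^{(n)}}{\ell_n}\Bigr)(g_n-H_*x^{(n)})^\top(x-x^{(n)}).
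\]
The derivatives of order $i\le3$ of the $n$th term are $O(\ell_n^{2+\alpha-i})$. The series therefore converges in $C^2$, and the Hessians of its terms have uniformly bounded $\alpha$-H\"older seminorms. As the supports are disjoint, $E\in C^{2,\alpha}$. Moreover, $\nabla E(0)=0$, $\nabla E(x^{(n)})=g_n$ and $H(x^{(n)})=H(0)=H_*$.

If $G_n=\diag(1,m_n)$, then~\eqref{eq:step} gives $s_n=\diag(1,-m_n)g_n$, which leads to the next point of the table. The table also gives $\sigma_n=m_{n+1}\eta_n\ne0$. Since $m_{n+1}\in[1/3,1]$, the pair is accepted and $G_{n+1}=\diag(1,m_{n+1})$. So the table describes a run of the method.

For $n=3j$, we have $\|\sigma_n\|\ge h_j^p/2$ and $\|s_n\|^p\le2h_j^p$. For the other $n$, we have $\|\sigma_n\|\ge\|s_n\|/2\ge\|s_n\|^p/2$. Finally,
\[
\frac{\|x^{(3j+2)}\|}{\|x^{(3j+1)}\|}=\frac1{1+\kappa_j}\ge\frac12.
\]
Starting from $(x^{(3j)},G_{3j})$ with $j$ large proves the claim.
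\end{proof}

\section{Concluding Remarks}\label{sec:concl}

With the original curvature test, a single short projected step can destroy the BFGS matrix, so some restriction on the steps is unavoidable. The full-step test removes this restriction. The resulting theorem covers inaccurate initial matrices, single-step eigensolvers and saddle manifolds.

Our analysis concerns the full-memory method with unit steps. The radius $\varepsilon$ supplied by the proof depends on the dimension and on the bounds for $G_0$, and it may be very small. We do not claim that the rate~\eqref{eq:rate} is optimal. We leave open the analysis of the limited-memory method, and whether the original test succeeds from a set of initial points of density one when the energy is real analytic.

\appendix
\section{Proofs of the Technical Lemmas}\label{app}

In this appendix $A=H(z)$, the subscript $z$ is usually omitted, and $\Pi=\Pi^0+\Pi^+$. The symbol $O(t)$ denotes a quantity of norm at most $Ct$.

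\subsection{Proof of Lemma~\ref{lem:spec}}

(i) Let $z\in\M\cap B_{R/2}(x^*)$, and let $Av=\lambda v$ with $\|v\|=1$ and $\lambda\ne0$. For small $t>0$, let $z_t\in\M$ be nearest to $z+tv$. Then $\|z_t-z\|\le2t$, and
\[
0=v^\top\nabla E(z_t)=\lambda v^\top(z_t-z)+o(t).
\]
Hence $\dist(z+tv,\M)\ge v^\top(z+tv-z_t)=t+o(t)$. Since $\|\nabla E(z+tv)\|=|\lambda|t+o(t)$, the error bound gives $|\lambda|\ge\mu$. The spectrum of $A$ thus lies in the union of $[-L,-\mu]$, $\{0\}$ and $[\mu,L]$. If $\omega(R_0)<\mu$, Weyl's inequality shows that the inertia is constant on $\M_0$.

(ii) Surround each of these three sets by the contour at distance $\mu/2$ from it. The projectors $\Pi_z^-,\Pi_z^0,\Pi_z^+$ are the Cauchy integrals of $(\zeta I-A)^{-1}$ over these contours. Likewise, $S_z^{-2}$ is the Cauchy integral of $\zeta^{-1}(\zeta I-A)^{-1}$ over the last one. By the resolvent identity, all four differ from their values at $x^*$ by $O(\omega(\|z-x^*\|))$.

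The bound on $D_z(G_0)=S(\Pi^+G_0\Pi^+-S^{-2})S$ follows because $\|S\|^2\le L$. Moreover,
\[
W_z(G_0)=\Pi^0G_0\Pi^+(\Pi^+G_0\Pi^++I-\Pi^+)^{-1},
\]
and the inverted matrix is at least $\min\{\gamma,1\}I$. So $\|W_z(G_0)\|\le w+C\omega(R_0)$, which is at most $w_1$ for small $R_0$.\qed

\subsection{Proof of Lemma~\ref{lem:eig}}

(i) Scale $T$ so that $\kappa^{-1}I\preceq T\preceq I$. Let $U=[v_1^{(n)},\dots,v_k^{(n)}]$, and put
\[
\mathcal R=P_n^+H_{n+1}U,\qquad F=P_n^+T\mathcal R,\qquad X=U-\zeta F\quad(\zeta>0).
\]
The columns of $X$ lie in the trial subspace, and $X^\top X=I+\zeta^2F^\top F$. If $P_X$ is the orthogonal projector onto $\Ran X$, then $XX^\top-P_X$ is positive semidefinite with trace $\zeta^2\|F\|_F^2$. The lowest Ritz vectors minimize the trace among all $k$-dimensional subspaces of the trial subspace. Therefore
\begin{align*}
\tr(P_{n+1}^-H_{n+1})&\le\tr(P_XH_{n+1})\le\tr(X^\top H_{n+1}X)+L\zeta^2\|F\|_F^2\\
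&\le\tr(P_n^-H_{n+1})-2\zeta\tr(\mathcal R^\top T\mathcal R)+2L\zeta^2\|\mathcal R\|_F^2.
\end{align*}
The choice $\zeta=1/(2L\kappa)$ gives~\eqref{eq:decrease}.

(ii) For an orthogonal projector $P$ of rank $k$, let $f(P)=\tr((P-\Pi^-)A)$. Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. Adding $\frac\mu2I$ to $A$ does not change $f$, so
\begin{align*}
f(P)&=\sum_{i\le k}|\lambda_i+\tfrac\mu2|(1-P_{ii})+\sum_{i>k}|\lambda_i+\tfrac\mu2|P_{ii},\\
\|P-\Pi^-\|_F^2&=\sum_{i\le k}(1-P_{ii})+\sum_{i>k}P_{ii}.
\end{align*}
Consequently,
\begin{equation}\label{eq:fequiv}
\tfrac\mu2\|P-\Pi^-\|_F^2\le f(P)\le2L\|P-\Pi^-\|_F^2.
\end{equation}
Suppose that $\|P-\Pi^-\|\le1/2$. The leading $k\times k$ block $B$ of $P$ then satisfies $\frac12I\preceq B\preceq I$, and
\begin{align*}
\|(I-P)AP\|_F^2&=\tfrac12\|AP-PA\|_F^2\ge\mu^2\sum_{i\le k<j}P_{ij}^2=\mu^2\tr(B-B^2)\\
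&\ge\tfrac{\mu^2}2\tr(I-B)=\tfrac{\mu^2}4\|P-\Pi^-\|_F^2\ge\tfrac{\mu^2}{8L}f(P).
\end{align*}

Write $f_n=f(P_n^-)$ and $3\beta=\min\{1,c_{\rm e}\mu^2/(16L)\}$, and assume $\vartheta_n\le1/2$. We have
\[
\|P_n^+H_{n+1}P_n^-\|_F^2\ge\tfrac12\|P_n^+AP_n^-\|_F^2-d\,h_{n+1}^2.
\]
Hence~\eqref{eq:decrease}, \eqref{eq:fequiv} and Young's inequality give
\begin{align*}
f_{n+1}&\le(1-3\beta)f_n+Ch_{n+1}^2+Ch_{n+1}\|P_{n+1}^--P_n^-\|_F\\
&\le(1-3\beta)f_n+\beta(f_n+f_{n+1})+Ch_{n+1}^2.
\end{align*}
Thus $\sqrt{f_{n+1}}\le q\sqrt{f_n}+Ch_{n+1}$ with $q^2=(1-2\beta)/(1-\beta)$. By~\eqref{eq:fequiv}, this proves~\eqref{eq:track} at index $n$ provided that $\vartheta_0,\dots,\vartheta_{n-1}\le1/2$. The right side of~\eqref{eq:track} is at most $C\bar h$, so for small $\bar h$ this proviso holds by induction.

For exact eigenpairs and $h_n\le\mu/4$, the first contour in the proof of Lemma~\ref{lem:spec} encloses exactly the $k$ lowest eigenvalues of $H_n$. It stays at distance at least $\mu/4$ from the spectrum of $H_n$, so the resolvent identity gives $\vartheta_n\le Ch_n$.\qed

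\subsection{Proof of Lemma~\ref{lem:model}}

Put $J=\Pi^++W$. By~\eqref{eq:blocks}, $\Pi G\Pi=JKJ^\top+Z$. We have $\bar\sigma=J\xi$ and $\bar\eta:=A\bar\sigma=A\xi\in\Ran\Pi^+$. Hence $J^\top\bar\eta=\bar\eta$ and $\bar\sigma^\top\bar\eta=\|S\xi\|^2>0$. The matrix $T=I-\bar\sigma\bar\eta^\top/\|S\xi\|^2$ commutes with $\Pi$ and satisfies
\[
\Pi^-T=\Pi^-,\qquad TZ=Z,\qquad TJ=J\Bigl(I-\frac{\xi\bar\eta^\top}{\|S\xi\|^2}\Bigr).
\]
It follows from~\eqref{eq:bfgs} that
\[
\Pi^-\bar G\Pi^-=Y,\qquad \Pi\bar G\Pi=J\,\mathcal U(K,\xi,A\xi)\,J^\top+Z.
\]
Reading off the blocks, we find that $\bar K=\mathcal U(K,\xi,A\xi)$ and that $W,Z,Y$ are unchanged.

The identity $S(I-\xi\bar\eta^\top/\|S\xi\|^2)=QS$ gives the first formula in~\eqref{eq:model}. Therefore $\bar D=QDQ$, and $\|QDQ\|_F^2\le\|DQ\|_F^2=\|D\|_F^2-\|Dp\|^2$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Put $\epsilon_n=\delta_n\|g_n\|^{-\nu}$, so that $\delta_n\le\epsilon_n\le\Sigma_0$. We decrease $\Sigma_0$ finitely many times below, each time in terms of the data only.

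Let $a=\min\{1,\mu\gamma\}$ and $b=\max\{1,\Gamma,L\Gamma\}$. Fix $t_0\in(0,a/2]$ such that
\[
\mu_1:=\frac{\mu}{1+(w_1+t_0)^2}>\tau.
\]
For $t\ge0$, let $\mathcal G_t$ be the set of matrices $G\succ0$ whose blocks satisfy
\[
(a-t)\Pi^+\preceq SKS\preceq(b+t)\Pi^+,\qquad \|W\|\le w_1+t,\qquad \|Z\|,\|Y\|\le b+t.
\]
By~\eqref{eq:init} and Lemma~\ref{lem:spec}, $G_0\in\mathcal G_0$. Since $a\le1\le b$, the update in Lemma~\ref{lem:model} maps each $\mathcal G_t$ into itself. On $\mathcal G_{t_0}$ we have
\begin{equation}\label{eq:Gbounds}
K\succeq\frac a{2L}\Pi^+,\qquad \|G\|\le\|Y\|+\|Z+WKW^\top\|+\|K\|\le C_G
\end{equation}
for a constant $C_G\ge\Gamma$ that depends only on the data.

Write $K_n,D_n,W_n$ for the blocks of $G_n$, and for $n<N$ define
\[
u_n=S^{-1}g_n,\qquad \xi_n=-K_ng_n,\qquad \bar\sigma_n=\xi_n+W_n\xi_n,\qquad
\varrho_n=\frac{\|D_nu_n\|}{\|g_n\|}.
\]

\emph{Step 1: expansion of one iteration.}
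Assume $G_n\in\mathcal G_{t_0}$. Each $v_i^{(n)}$ lies within $\delta_n$ of $\Ran\Pi^-$, so~\eqref{eq:ritz} gives $\lambda_i^{(n)}\le-\mu+C\delta_n$. As $\varepsilon_{\rm eig}\le\mu$, it follows that $\alpha_i^{(n)}=-\lambda_i^{(n)}+O(\delta_n)$. Using~\eqref{eq:ritz} again,
\[
M_n:=\sum_i\alpha_i^{(n)}v_i^{(n)}(v_i^{(n)})^\top+P_n^+
=-P_n^-H_nP_n^-+P_n^++O(\delta_n)=\Pi-A\Pi^-+O(\delta_n).
\]
Since $\Pi-A\Pi^-\succeq\min\{\mu,1\}I$, we obtain $N_n^-=M_n^{-1}P_n^-=\bar N+O(\delta_n)$. Here $\bar N=(\Pi-A\Pi^-)^{-1}\Pi^-$, so that $A\bar N=-\Pi^-$. By~\eqref{eq:delta},
\[
-P_n^+G_nP_n^+g_n=-\Pi G_n\Pi^+g_n+O(\delta_n\|g_n\|)=\bar\sigma_n+O(\delta_n\|g_n\|).
\]
Therefore
\begin{equation}\label{eq:sexp}
s_n=\bar Ng_n+\bar\sigma_n+O(\delta_n\|g_n\|).
\end{equation}
The two main terms are orthogonal, and their norms are comparable to $\|\Pi^-g_n\|$ and $\|\Pi^+g_n\|$, respectively. Hence $c\|g_n\|\le\|s_n\|\le C\|g_n\|$ for small $\Sigma_0$.

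Next, $g_{n+1}-g_n=As_n+O(\delta_n\|s_n\|)=-\Pi^-g_n+A\bar\sigma_n+O(\delta_n\|g_n\|)$. Also, $\Pi^+g_n+A\bar\sigma_n=\Pi^+g_n-S^2K_ng_n=-SD_nu_n$. These identities give
\begin{gather}
\sigma_n=\bar\sigma_n+O(\delta_n\|g_n\|),\qquad \eta_n=A\bar\sigma_n+O(\delta_n\|g_n\|),\label{eq:pairexp}\\
g_{n+1}=-SD_nu_n+O(\delta_n\|g_n\|).\label{eq:gexp}
\end{gather}
In particular,
\begin{equation}\label{eq:ratio}
r_n\le C(\varrho_n+\delta_n),\qquad \|(I-\Pi^+)g_{n+1}\|\le C\delta_n\|g_n\|.
\end{equation}
The bound on $W_n$ also gives
\begin{equation}\label{eq:curv}
\bar\sigma_n^\top A\bar\sigma_n\ge\mu\|\xi_n\|^2\ge\mu_1\|\bar\sigma_n\|^2.
\end{equation}

\emph{Step 2: accepted pairs.}
Let $\mathcal A$ be the set of indices $n<N$ whose pairs are accepted. Suppose that $n\in\mathcal A$ and $G_n\in\mathcal G_t$ with $t\le t_0$. By~\eqref{eq:weak}, $\|\sigma_n\|\ge c\|g_n\|^{1+\nu}$. So the remainders in~\eqref{eq:pairexp} are $O(\epsilon_n\|\sigma_n\|)$. For small $\Sigma_0$, it follows that $\|\bar\sigma_n\|\ge\|\sigma_n\|/2>0$ and
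\[
\frac{(\sigma_n,\eta_n)}{\|\bar\sigma_n\|}=\frac{(\bar\sigma_n,A\bar\sigma_n)}{\|\bar\sigma_n\|}+O(\epsilon_n).
\]
The pair on the right is bounded, and its inner product is at least $\mu_1$ by~\eqref{eq:curv}. Formula~\eqref{eq:bfgs} and its scale invariance then yield
\[
G_{n+1}=\mathcal U(G_n,\bar\sigma_n,A\bar\sigma_n)+O(\epsilon_n).
\]
The main term belongs to $\mathcal G_t$. By~\eqref{eq:Gbounds}, a perturbation of size $O(\epsilon_n)$ changes each block in~\eqref{eq:blocks} by $O(\epsilon_n)$ when $\Sigma_0$ is small. Since $G_{n+1}\succ0$, we conclude that $G_{n+1}\in\mathcal G_{t+C_2\epsilon_n}$ for a constant $C_2$.

Rejected pairs do not change the matrix. If $C_2\Sigma_0\le t_0$, induction therefore gives $G_n\in\mathcal G_{t_0}$ for all $n\le N$. This proves the first bound in~\eqref{eq:key} and justifies Step~1 for every $n<N$.

For $n\in\mathcal A$, let $p_n=S\xi_n/\|S\xi_n\|$. We have $S\xi_n=-(\Pi^++D_n)u_n$, and $\Pi^++D_n=SK_nS$ commutes with $D_n$. Hence
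\[
\|D_np_n\|=\frac{\|(\Pi^++D_n)D_nu_n\|}{\|(\Pi^++D_n)u_n\|}
\ge\frac{a-t_0}{b+t_0}\,\frac{\|D_nu_n\|}{\|u_n\|}\ge c\varrho_n.
\]
By~\eqref{eq:model}, $\|D_{n+1}\|_F^2\le\|D_n\|_F^2-c\varrho_n^2+C\epsilon_n$. Summing, we obtain
\begin{equation}\label{eq:DM}
\max_{n\le N}\|D_n\|_F^2+\sum_{n\in\mathcal A}\varrho_n^2\le C\bigl(\|D_0\|_F^2+\Sigma\bigr).
\end{equation}

\emph{Step 3: rejected pairs.}
For $j<N$, put $\kappa_j=\|(I-\Pi^+)g_j\|/\|g_j\|$. By~\eqref{eq:sexp}, $s_j=\bar\sigma_j+O((\kappa_j+\delta_j)\|g_j\|)$. Together with~\eqref{eq:pairexp} and~\eqref{eq:curv}, this gives
\begin{align*}
\sigma_j^\top\eta_j-\tau\|s_j\|^2
&\ge(\mu_1-\tau)\|\bar\sigma_j\|^2-C(\kappa_j+\delta_j)\|g_j\|^2\\
&\ge\bigl[c(1-\kappa_j^2)-C(\kappa_j+\delta_j)\bigr]\|g_j\|^2.
\end{align*}
In view of~\eqref{eq:rejected}, there is a constant $c_0>0$ such that, for small $\Sigma_0$,
\begin{equation}\label{eq:kappa}
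\kappa_j\ge c_0\quad\text{whenever the $j$th pair is rejected.}
\end{equation}

Now let $n\notin\mathcal A$ and $n\le N-2$. If $n+1\notin\mathcal A$, then~\eqref{eq:kappa} and~\eqref{eq:ratio} give $c_0\|g_{n+1}\|\le C\delta_n\|g_n\|$, that is,
\begin{equation}\label{eq:rej1}
r_n\le C\delta_n.
\end{equation}
Suppose instead that $n+1\in\mathcal A$. By~\eqref{eq:gexp}, $u_{n+1}=-D_nu_n+O(\delta_n\|g_n\|)$. The matrix $D_n$ is symmetric, and it equals $D_{n+1}$ because the $n$th pair was rejected. Therefore
\[
\|u_{n+1}\|^2=-(D_{n+1}u_{n+1})^\top u_n+O(\delta_n\|g_n\|\|u_{n+1}\|)
\le C(\varrho_{n+1}+\delta_n)\|g_{n+1}\|\|g_n\|.
\]
Moreover, $\|\Pi^+g_{n+1}\|^2\le L\|u_{n+1}\|^2$, and~\eqref{eq:ratio} gives $\|(I-\Pi^+)g_{n+1}\|^2\le C\delta_n\|g_{n+1}\|\|g_n\|$. Adding these bounds and dividing by $\|g_{n+1}\|\|g_n\|$, we find
\begin{equation}\label{eq:rej2}
r_n\le C(\varrho_{n+1}+\delta_n).
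\end{equation}

\emph{Step 4: summation.}
For $n\le N-2$, use~\eqref{eq:ratio} if $n\in\mathcal A$, and use~\eqref{eq:rej1} or~\eqref{eq:rej2} otherwise. For the last index, \eqref{eq:ratio} gives $r_{N-1}\le C(\|D_{N-1}\|_F+\delta_{N-1})$. In these bounds $\varrho_j$ occurs only for $j\in\mathcal A$, and at most twice for each such $j$. Since $\sum_{n<N}\delta_n^2\le\Sigma$, the second bound in~\eqref{eq:key} follows from~\eqref{eq:DM}.\qed

\end{document}
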